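# Computation of the Fourier transform when the decay is not known

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FFT approximation of a Fourier transform needs the decay of $f$ and $\hat f$ as input. We determine how many samples it costs not to know this decay, for deterministic methods and worst-case uniform error $\varepsilon\to0$.

Suppose that $f$ and $\hat f$ decay like $e^{-r|x|^\alpha}$ and $e^{-s|v|^\beta}$ after dilation by an unknown factor in a fixed interval $[1,\Lambda]$. If $1/\alpha+1/\beta>1$, the optimal number of samples is asymptotic to $1+\log\Lambda$ times the number that the FFT uses for a known dilation. Neither nonlinearity nor adaptivity helps. The line $1/\alpha+1/\beta=1$, which contains Gaussian decay, behaves differently. For exact samples, and for $r,s$ strictly below the threshold of the uncertainty principle, the factor has order $1+\log\Lambda$ for linear methods, $\sqrt{1+\log\Lambda}$ for nonlinear methods with fixed nodes, and $1$ for adaptive methods.

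For polynomial decay, one linear method with $N$ samples attains all the FFT rates with $N/\log N$ in place of $N$. No method avoids this logarithm on a whole interval of spatial decay exponents.

*AMS Subject Classifications:* 42A38, 65T50, 65Y20, 94A20

## 1 Introduction

The usual way to compute
$$\hat f(v)=\int_{\mathbb R}f(x)\,e^{-2\pi ixv}\,dx$$
is to replace it, for $|v|\le P/2$, by the sampling polynomial
$$s_{P,L}(v)=\frac1P\sum_{-LP/2<k\le LP/2}f(k/P)\,e^{-2\pi ikv/P}.$$
This uses $N=LP$ samples and is evaluated by an FFT or NFFT. D. Potts and M. Tasche [15] bound its uniform error and give an algorithm that selects $L$ and $P$ from the decay parameters of $f$ and $\hat f$. A user who does not know the width of the signal, however, does not know how to split $N$ into $L$ and $P$. We ask how far the dependence on this information can be removed.

We extend $s_{P,L}$ by zero and measure the unscaled error in the maximum norm $\|\cdot\|_\infty$ on $\mathbb R$. Fix $c,d>0$. For $a,b>1$, let $\mathcal P_{a,b}$ be the class of continuous $f$ with
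$$|f(x)|\le c\,(1+|x|)^{-a},\qquad |\hat f(v)|\le d\,(1+|v|)^{-b}.$$
The estimate $O(P^{-b}+L^{1-a})$ of [15] gives the error $O(N^{-\omega(a,b)})$, where
$$\omega(a,b):=\frac{b(a-1)}{a+b-1}.$$

For fixed $r,s,\alpha,\beta>0$ and a scale $\lambda>0$, let $\mathcal E_\lambda$ be the class of continuous $f$ with
$$|f(x)|\le c\,\lambda^{-1}e^{-r|x/\lambda|^\alpha},\qquad |\hat f(v)|\le d\,e^{-s|\lambda v|^\beta}.$$
It is the image of $\mathcal E_1$ under $f\mapsto\lambda^{-1}f(\cdot/\lambda)$, which preserves $\|\hat f\|_\infty$. Throughout we write
$$T:=\log(1/\varepsilon),\qquad \ell:=\log\Lambda,\qquad \mathcal U_\Lambda:=\bigcup_{1\le\lambda\le\Lambda}\mathcal E_\lambda .$$
If $\lambda$ is known, then by [15] the error $\varepsilon$ is reached with $(1+o(1))N_0$ samples, where
$$N_0:=4\,(T/r)^{1/\alpha}\,(T/s)^{1/\beta}.$$
To cover $\mathcal U_\Lambda$ by a single grid, the same estimate calls for about $\Lambda N_0$ samples.

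We compare three kinds of deterministic methods.

- An *adaptive* method chooses each real node from the values already seen, and returns an arbitrary function of the data.
- A *non-adaptive* method uses fixed nodes and returns an arbitrary function of the data.
- A *linear* method returns $\sum_j f(x_j)\,a_j(v)$ with fixed nodes $x_j$ and fixed functions $a_j$.

Let $N^{\rm ad}\le N^{\rm non}\le N^{\rm lin}$ be the least numbers of samples with which such methods guarantee error at most $\varepsilon$ on $\mathcal U_\Lambda$. The methods may use every parameter except $\lambda$. Samples are exact unless stated otherwise, and $\Lambda\ge1$ is fixed while $\varepsilon\to0$.

Our contributions are the following.

**(C1)** For $1/\alpha+1/\beta>1$, all three numbers are asymptotic to $(1+\log\Lambda)N_0$ (Theorem 4.1).

**(C2)** For $1/\alpha+1/\beta=1$, under the nondegeneracy condition (H) of Section 2.3, they have three different orders (Theorem 5.1):
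$$N^{\rm lin}\asymp T\,(1+\log\Lambda),\qquad N^{\rm non}\asymp T\sqrt{1+\log\Lambda},\qquad N^{\rm ad}\asymp T .$$
The implied constants do not depend on $\Lambda$. For Gaussian decay, (H) means $rs<\pi^2$.

**(C3)** The savings in (C2) require precise data. With sample errors up to $\varepsilon^K$, $K\ge1$, every method needs at least a constant multiple of $T(1+K^{-1}\log\Lambda)$ samples (Corollary 5.5).

**(C4)** One linear method has error $O((N/\log N)^{-\omega(a,b)})$ on every $\mathcal P_{a,b}$. The logarithm is necessary as soon as $a$ ranges over an interval (Theorem 3.4).

Section 2 discusses earlier work and collects the tools. Section 3 presents a multiscale version of the sampling polynomial and treats polynomial decay. Sections 4 and 5 treat the two exponential regimes, and Section 6 concludes.

## 2 Literature review

### 2.1 Computing the Fourier transform from samples

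M. Ehler, K. Gröchenig and A. Klotz [6] estimate the Euclidean error of the FFT approximation and show how the best step size depends on the decay. Potts and Tasche [15] obtain uniform estimates with explicit constants for all $\alpha,\beta>0$. Their lower bound concerns the truncation error of $s_{P,L}$ itself.

Potts and L. Weidensager [16] use non-equispaced nodes so that no truncation interval has to be fixed in advance. With a tuned node density they recover the polynomial rate of [6] in a limiting case. For $\alpha=\beta=1$, the power of $N$ in their exponential rate is below $1/3$, compared with $1/2$ for a tuned grid.

### 2.2 Optimal recovery and unknown parameters

On convex balanced classes, neither adaptivity nor nonlinearity reduces the uniform error, by theorems of Smolyak and Bakhvalov; see [14, Chapter 4]. The union $\mathcal U_\Lambda$ need not be convex, and this leaves room for (C2).

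Logarithmic losses caused by an unknown parameter are familiar in statistics from the work of O. Lepski [12]. The closest sampling result known to us is that of H. Avron et al. [1]. They give one random sampling distribution on an interval that serves all Fourier constraints up to logarithmic factors.

Several of our ideas are borrowed. Comparing local node counts with the Nyquist rate follows H. Landau [11]. Lower bounds from analytic functions that vanish at the nodes are standard in sinc approximation; see M. Sugihara [17]. Extrapolation from inexact data by polynomials is studied in [4], and selection by pairwise comparison is a standard device in density estimation [5].

### 2.3 The function-theoretic framework

We use three classical facts. Here $\gamma>1$.

**(F1)** There is an entire $\phi\not\equiv0$ with $|\phi(x+iy)|\le K e^{-\delta|x|^\gamma+K|y|^\gamma}$ for some $K,\delta>0$ [7, Chapter IV, §8].

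**(F2)** If an entire $\phi$ satisfies $|\phi(z)|\le K'e^{K'|z|^\gamma}$ on $\mathbb C$ and $|\phi(x)|\le K'e^{-\delta'|x|^\gamma}$ on $\mathbb R$, with $\delta'>0$, then it satisfies a bound as in (F1) [7, Chapter IV, §7].

**(F3)** If $F$ is entire of exponential type $\tau$, and is real and bounded by $1$ on $\mathbb R$, then $|F(x+iy)|\le\cosh\tau y$ (Duffin and Schaeffer; see [3, §6.2]).

For $1/\alpha+1/\beta<1$ the classes $\mathcal E_\lambda$ contain only zero [7, 13]. On the *critical line* $1/\alpha+1/\beta=1$ we assume:

**(H)** For some $r'>r$ and $s'>s$, the class $\mathcal E_1$ formed with $r',s'$ contains a nonzero function.

By dilation, (H) says that $r^{1/\alpha}s^{1/\beta}$ lies strictly below a threshold, above which the classes are trivial. This is the threshold in the uncertainty principle of G. Morgan [13]. For $\alpha=\beta=2$, G. H. Hardy's theorem [9] shows that (H) means $rs<\pi^2$.

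Several lower bounds use the following standard observation.

**(Z)** Suppose that $\pm f$ belong to the class and vanish at the nodes that a method uses for the zero function. Then the method returns the same output for $f$ and $-f$, so its worst-case error is at least $\|\hat f\|_\infty$.

### 2.4 What is new here

To our knowledge, the cost of unknown decay has not been determined before for this problem. The main new points are the exact factor $1+\log\Lambda$, whose lower bound holds for arbitrary nodes and also for classes of entire functions, and the square root on the critical line.

| Decay | Linear | Non-adaptive | Adaptive |
|---|---|---|---|
| $1/\alpha+1/\beta>1$ | $\sim(1+\ell)N_0$ | $\sim(1+\ell)N_0$ | $\sim(1+\ell)N_0$ |
| $1/\alpha+1/\beta=1$, (H) | $\asymp(1+\ell)N_0$ | $\asymp\sqrt{1+\ell}\,N_0$ | $\asymp N_0$ |

*Table 2.1: Optimal numbers of exact samples on $\mathcal U_\Lambda$ as $\varepsilon\to0$.*

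Below, $C$ denotes varying constants. They may depend on all fixed parameters, including $\Lambda$, but not on $T$, $N$, the nodes or the individual function. We write $\operatorname{sinc}z=\sin(\pi z)/(\pi z)$.

## 3 A multiscale sampling method

### 3.1 The algorithm

We split $f$ into pieces on geometrically growing intervals. Each piece is sampled at a rate inversely proportional to its distance from the origin.

Let $0<\eta\le1/2$, $n\ge6\eta^{-3}$ and $\nu:=\lfloor\eta^3n/6\rfloor$. Let $\Theta$ be the even trapezoid that equals $1$ for $|x|\le1+\eta^2/2$ and $0$ for $|x|\ge1+\eta^2$. Following a classical construction [10, §1.3], convolve $\Theta$ a total of $\nu$ times with the uniform probability density on a centered interval of length $\eta^2/\nu$. The result $\chi$ satisfies $0\le\chi\le1$, equals $1$ on $[-1,1]$, and vanishes for $|x|\ge1+2\eta^2$. Since $\hat\chi(t)=\hat\Theta(t)\operatorname{sinc}(\eta^2t/\nu)^\nu$ and $\hat\Theta\in L^1$,
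$$\|\hat\chi\|_1\le C_\eta,\qquad \int_{|t|\ge\eta n/6}|\hat\chi(t)|\,dt\le C_\eta e^{-\nu}. \tag{3.1}$$

**Algorithm 3.1.**

*Input:* $f$, the parameters $\eta$ and $n$, a length $X_0>0$, and an integer $J\ge0$.

1. Put $X_j:=(1+\eta)^jX_0$ and $P_j:=n/(2X_j)$ for $0\le j\le J$.
2. Put $\psi_0:=\chi(\cdot/X_0)$ and $\psi_j:=\chi(\cdot/X_j)-\chi(\cdot/X_{j-1})$ for $j\ge1$.
3. For $|v|\le P_j/2$ put $S_j(v):=P_j^{-1}\sum_k(\psi_jf)(k/P_j)\,e^{-2\pi ikv/P_j}$. Otherwise put $S_j(v):=0$.

*Output:* $S:=S_0+\dots+S_J$.

*Cost:* once the window values are tabulated, $J+1$ NFFTs of length $O(n)$.

For $j\ge1$, the window $\psi_j$ is supported in $X_{j-1}\le|x|\le(1+2\eta^2)X_j$. It therefore needs at most $(\eta+2\eta^2)n+2$ samples, while $\psi_0$ needs at most $(1+2\eta^2)n+1$. In total,
$$N\le(1+2\eta)(1+J\eta)\,n+2J+1. \tag{3.2}$$

### 3.2 The uniform approximation error

**Theorem 3.2.** *Let $f$ be continuous with $|f(x)|\le U(|x|)$ and $|\hat f(v)|\le W(|v|)$, where $U,W$ are bounded, non-increasing and integrable. Put $W^*(v):=\sum_{k\ge1}W(kv)$ and*
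$$A_j:=W^*\!\big((1-\eta)P_j/2\big)+e^{-\nu}\big(W(0)+W^*(P_j)\big),\qquad B_j:=X_j\,U(X_{j-1}),$$
*with $B_0:=\infty$. Then, with a constant depending only on $\eta$,*
$$\|\hat f-S\|_\infty\le C\sum_{j=0}^J\min\{A_j,B_j\}+2\int_{X_J}^\infty U(x)\,dx .$$

*Proof.* The function $f-\sum_j\psi_jf=(1-\chi(\cdot/X_J))f$ accounts for the integral. It remains to estimate $\hat g-S_j$ for $g=\psi_jf$.

For $j\ge1$, both $\|\hat g\|_\infty$ and $\|S_j\|_\infty$ are at most $CB_j$, by the support of $\psi_j$ and the number of its samples.

Next, $g$ and $\hat g=\hat\psi_j*\hat f$ lie in the Wiener amalgam space $W(C,\ell^1)$, so the Poisson summation formula applies [8]. For every real $v$ it gives
$$|\hat g(v)-S_j(v)|\le\int_{\mathbb R}|\hat\psi_j(t)|\sum_{u\in v+P_j\mathbb Z,\ |u|\ge P_j/2}|\hat f(u-t)|\,dt .$$
The inner sum is at most $2W^*((1-\eta)P_j/2)$ if $|t|\le\eta P_j/2$. For every $t$ it is at most $2W(0)+2W^*(P_j)$. Since $X_j\eta P_j/2$ and $X_{j-1}\eta P_j/2$ are both at least $\eta n/6$, the estimates (3.1) give the bound $CA_j$. ∎

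**Corollary 3.3.** *If $1/\alpha+1/\beta>1$, then $\limsup_{\varepsilon\to0}N^{\rm lin}/N_0\le1+\ell$. If $1/\alpha+1/\beta=1$, then for small $\varepsilon$ the quotient $N^{\rm lin}/(T(1+\ell))$ is bounded by a constant depending only on $\alpha,r,s$.*

*Proof.* Put $T'=(1+\eta)T$, $X_0=(T'/r)^{1/\alpha}$ and $V=(T'/s)^{1/\beta}$. Choose
$$J=\Big\lceil\frac{\ell}{\log(1+\eta)}\Big\rceil,\qquad n=\max\Big\{4X_0V\,\frac{1+\eta}{1-\eta},\ 6\eta^{-3}T'\Big\}.$$
Let $f\in\mathcal E_\lambda$ with $1\le\lambda\le\Lambda$. If $j\ge1$ and $X_{j-1}\ge\lambda X_0$, then $B_j\le e^{-T'+o(T)}$. Otherwise $X_j\le(1+\eta)\lambda X_0$, so that $(1-\eta)P_j/2\ge V/\lambda$. Together with $\nu\ge T'-1$, this gives $A_j\le Ce^{-T'}$. The integral is at most $e^{-T'+o(T)}$ because $X_J\ge\Lambda X_0$. Hence the error is below $\varepsilon$ for large $T$.

Now use (3.2) and $1+J\eta\le(1+\eta)(1+\ell)$. In the first case $X_0V/T\to\infty$, so $n$ equals the first entry of the maximum for large $T$, and we let $\eta\to0$. In the second case we take $\eta=1/2$. ∎

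### 3.3 Polynomial decay with unknown exponents

**Theorem 3.4.** *(i) For every large $N$ there is a linear method with at most $N$ samples, independent of $a,b,c,d$, whose error on each $\mathcal P_{a,b}$ is at most $C\,(N/\log N)^{-\omega(a,b)}$. Here $C$ depends on $a,b,c,d$.*

*(ii) Fix $b>1$ and $1<a_1<a_2$. For large $N$ and every adaptive method with $N$ samples, there is $a\in[a_1,a_2]$ such that the error on $\mathcal P_{a,b}$ is at least $C^{-1}(N/\log N)^{-\omega(a,b)}$. Here $C$ depends on $a_1,a_2,b,c,d$.*

*Proof.* (i) Take $\eta=1/2$, $X_0=1$ and $J=\lceil\log n/\log(3/2)\rceil$. Let $n$ be a small absolute multiple of $N/\log N$, so that (3.2) is at most $N$. Then $P_j\ge1/3$, and
$$A_j\le C(X_j/n)^b+Ce^{-\nu},\qquad B_j\le CX_j^{1-a}\quad(j\ge1).$$
Use $A_j$ if $X_j\le n^{b/(a+b-1)}$ and $B_j$ otherwise. Both geometric sums, and the integral, are $O(n^{-\omega(a,b)})$.

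(ii) Put $n=N/\log N$ and consider the nodes used for the zero function. As $a$ runs through $[a_1,a_2]$, the number $X=n^{b/(a+b-1)}$ runs through a range that contains $C^{-1}\log N$ values with disjoint intervals $[X,2X)$. Fix $a$ for which this interval holds at most $K$ nodes, where $K$ is an integer with $n\le K\le Cn$.

Divide the interval into $2K$ cells of length $h=X/(2K)\le1$. Choose $K$ cells without nodes, with left endpoints $y_i$. For a fixed nonzero $\varphi\in C_c^\infty(0,1)$ with $\varphi\ge0$, put
$$f(x)=\delta X^{-a}\sum_i\varphi\big((x-y_i)/h\big).$$
Then
$$|\hat f(v)|\le C\delta X^{1-a}(1+h|v|)^{-b}\le C\delta X^{1-a}h^{-b}(1+|v|)^{-b},$$
and $X^{1-a}h^{-b}\le C$. So $f\in\mathcal P_{a,b}$ for a small fixed $\delta$. Since $\hat f(0)=\frac\delta2X^{1-a}\int\varphi$ and $X^{1-a}=n^{-\omega(a,b)}$, the claim follows from (Z). ∎

**Remark 3.5.** The method in (i) also serves the exponential classes. Use $A_j$ for $X_j\le n^{\beta/(\alpha+\beta)}$ and $B_j$ otherwise. Whenever $1/\alpha+1/\beta\ge1$, this bounds its error on $\mathcal E_1$ by $C\exp\big(-C^{-1}(N/\log N)^{\alpha\beta/(\alpha+\beta)}\big)$. For $\alpha=\beta=1$ the power is $1/2$ up to the logarithm, without any tuning; compare [16].

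## 4 Exponential decay with $1/\alpha+1/\beta>1$

**Theorem 4.1.** *Let $1/\alpha+1/\beta>1$ and $\Lambda\ge1$. As $\varepsilon\to0$,*
$$N^{\rm ad}\sim N^{\rm non}\sim N^{\rm lin}\sim4\,(1+\log\Lambda)\,(T/r)^{1/\alpha}\,(T/s)^{1/\beta}.$$

In particular, for $\Lambda=1$ the sample count of [15] is asymptotically optimal among all deterministic methods.

For the lower bound, we show that a single undersampled interval defeats a method, however densely it samples elsewhere. This needs care, because for $\beta\ge1$ the functions are analytic and cannot be cut off. Fix $0<\eta<1/4$ and put
$$T'=(1-2\eta)T,\qquad X=(T'/r)^{1/\alpha},\qquad V=(T'/s)^{1/\beta}.$$

**Lemma 4.2.** *Let $1/\alpha+1/\beta>1$, fix $C_0,\delta_0>0$, and let $T$ be large. Let $Z\subset\mathbb R$ have at most $C_0XV$ points. Suppose that an interval $I\subset[-X,X]$ of length $|I|\ge\delta_0X$ contains at most $(1-3\eta)\,2V|I|$ of them. Then some $f\in\mathcal E_1$ vanishes on $Z$ and satisfies $\|\hat f\|_\infty>\varepsilon$.*

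*Proof.* Choose $\gamma>\max\{1,\alpha\}$ with $\gamma(\beta-1)<\beta$. This is possible because $1/\alpha+1/\beta>1$. Take $\phi$ from (F1), translated and normalized so that $\phi(0)=1$. Let $I'$ be concentric with $I$ and of length $(1-\eta)|I|$. Put $\Delta=\eta|I|/2$ and $P=2(1-\eta)V$.

*Nodes inside $I$.* For large $T$, there are more integers $k$ with $k/P\in I'$ than points in $Z\cap I$. Hence there are coefficients with $\max|u_k|=1$ such that
$$g(z):=\sum_{k/P\in I'}u_k\operatorname{sinc}(Pz-k)\,\phi(z-k/P)$$
vanishes on $Z\cap I$. Note that $g(k/P)=u_k$.

*Nodes outside $I$.* With $q=\lceil\log(C_0XV)\rceil$, put
$$\Pi(z):=\prod_{\xi\in Z\setminus I}\Big(1-\operatorname{sinc}\big((z-\xi)/\Delta\big)^{2q}\Big).$$
Each factor takes values in $[0,1]$ on $\mathbb R$ and has exponential type $\tau=2\pi q/\Delta=O(X^{-1}\log T)$. On $I'$ each factor is at least $1-\pi^{-2q}$, so $\Pi\ge1/2$ there. Thus $h:=g\Pi$ vanishes on $Z$, and $\|h\|_\infty\ge1/2$.

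*Decay of $h$.* By (F3) and $\log\cosh t\le\min\{t,t^2\}$,
$$|h(x+iy)|\le CXV\exp\big(-\delta\operatorname{dist}(x,I')^\gamma+\Phi(|y|)\big),$$
where
$$\Phi(y):=\pi Py+Cy^\gamma+C_0XV\min\{\tau y,\tau^2y^2\}.$$
For $|x|\ge X$ we have $\operatorname{dist}(x,I')\ge(\Delta/X)|x|$. Since $\gamma>\alpha$, it follows for large $T$ that
$$|h(x)|\le e^{-r|x|^\alpha}\qquad(|x|\ge X). \tag{4.1}$$

*Decay of $\hat h$.* Shifting the line of integration gives
$$|\hat h(v)|\le CX^2V\exp\big(\Phi(y)-2\pi|v|y\big)\qquad(y\ge0).$$
For $|v|\ge V$ take $y=s|v|^{\beta-1}/(\pi\eta)$. Then $\pi Py-2\pi|v|y\le-2s|v|^\beta$, and $y^\gamma=o(|v|^\beta)$. The last term of $\Phi$ is at most
$$C\,V(\log T)\,y\,\min\{1,\tau y\}.$$
If $|v|\ge V\log^2T$, this is $o(|v|y)$. If $V\le|v|\le V\log^2T$, it is again $o(|v|y)$, because
$$\tau y\le C(\log T)^{2\beta+1}\,T^{1-1/\alpha-1/\beta}.$$
Since $|v|y$ is a constant multiple of $|v|^\beta$, we obtain for large $T$
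$$|\hat h(v)|\le e^{-s|v|^\beta}\qquad(|v|\ge V). \tag{4.2}$$

*Normalization.* Both $h$ and $\hat h$ are bounded by $CX^2V=e^{o(T)}$. Together with (4.1) and (4.2), this shows that $f:=e^{-(1-\eta)T}h$ belongs to $\mathcal E_1$. Finally,
$$\tfrac12\le\|\hat h\|_1\le2V\|\hat h\|_\infty+o(1).$$
Hence $\|\hat f\|_\infty\ge e^{-(1-\eta)T}/(8V)>\varepsilon$. ∎

*Proof of Theorem 4.1.* The upper bound is Corollary 3.3. For the lower bound, let an adaptive method use at most $(1-4\eta)(1+\ell)\,4XV$ samples, and consider its nodes for the zero function.

The function $w(t)=\min\{1,1/|t|\}$ has integral $2(1+\ell)$ over $[-\Lambda,\Lambda]$. Partition this interval into finitely many nondegenerate intervals $H$, depending only on $\eta$ and $\Lambda$, such that
$$(1-3\eta)\sum_H|H|\inf_Hw>(1-4\eta)\cdot2(1+\ell).$$
For some $H$, the dilated interval $XH$ contains at most $(1-3\eta)\,2XV|H|\inf_Hw$ nodes.

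Put $\lambda=1/\inf_Hw\in[1,\Lambda]$, so that $H\subset[-\lambda,\lambda]$. Lemma 4.2 applies to $I=XH/\lambda$ and to the nodes divided by $\lambda$. With the resulting $f$, the function $\lambda^{-1}f(\cdot/\lambda)\in\mathcal E_\lambda$ vanishes at all nodes. By (Z), the error exceeds $\varepsilon$. Now let $\eta\to0$. ∎

## 5 Exponential decay on the critical line

**Theorem 5.1.** *Let $1/\alpha+1/\beta=1$ and assume (H). There is $C_*\ge1$, depending only on $\alpha,r,s$, with the following property. For every $\Lambda\ge1$ and all $\varepsilon\le\varepsilon_0(\Lambda,\alpha,r,s,c,d)$, the quotients*
$$\frac{N^{\rm lin}}{T(1+\log\Lambda)},\qquad\frac{N^{\rm non}}{T\sqrt{1+\log\Lambda}},\qquad\frac{N^{\rm ad}}{T}$$
*lie in $[1/C_*,C_*]$.*

The square root comes from a balance. About $TD$ nodes near the origin distinguish functions whose scales differ by a factor up to $e^{3D}$. Larger ratios are handled by groups of about $T$ nodes at locations spaced by the factor $e^D$. The total $T(D+\ell/D)$ is smallest for $D\approx\sqrt\ell$.

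In this section $T$ is large, and the constants $\kappa,\theta,\rho,c_1,C_1,D_0,D_1$ depend only on $\alpha,r,s$. If $h$ is a sum of at most $2+\ell$ members of $\mathcal U_\Lambda$, then $|h|^{1/2}$ and $|\hat h|^{1/2}$ have bounded integrals. Therefore
$$\|\hat h\|_\infty\le C\|h\|_\infty^{1/2},\qquad\|h\|_\infty\le C\|\hat h\|_\infty^{1/2}. \tag{5.1}$$

Define $\kappa(s)$ by $\max_{v\ge0}(2\pi vy-sv^\beta)=\kappa(s)y^\alpha$ for $y\ge0$. This quantity decreases strictly in $s$, and Legendre duality gives $\max_{y\ge0}(2\pi vy-\kappa(s)y^\alpha)=sv^\beta$. Put $\kappa:=\kappa(s/2)$. By Fourier inversion, each $f\in\mathcal E_\lambda$ with $1\le\lambda\le\Lambda$ is entire and
$$|f(z)|\le Ce^{\kappa|z/\lambda|^\alpha}. \tag{5.2}$$

### 5.1 Upper bounds

Define $\theta$ by $\kappa(5\theta)^\alpha=1/8$. Put $c_1:=\min\{1/2,\,r\theta^\alpha\}$ and $R(\lambda,m):=\theta\lambda m^{1/\alpha}$. Every $f\in\mathcal E_\lambda$ is bounded by $Ce^{-c_1m}$ for $|x|\ge R(\lambda,m)$.

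**Lemma 5.2.** *Let $1\le\lambda\le\Lambda$ and $R=R(\lambda,m)$.*

*(a) Let $h$ be entire and satisfy (5.2). Let $p$ be its interpolation polynomial at $m$ distinct points of $[-R,R]$. Then $|h-p|\le Ce^{-m/2}$ on $[-R,R]$.*

*(b) Let $g\in\mathcal E_\lambda$ and $0<2\xi\le R$. If $|g|\le\delta$ at the points $\xi(1+i/m)$, $1\le i\le m$, then*
$$\|g\|_\infty\le Ce^{-c_1m}+\delta\,(11R/\xi)^m .$$

*Proof.* (a) On the circle $|z|=5R$ we have $|h|\le Ce^{m/8}$. Hermite's remainder formula gives $|h-p|\le Ce^{m/8}2^{-m}$.

(b) By Lagrange's formula, the interpolation polynomial of $g$ is bounded on $[-R,R]$ by
$$\delta\sum_{i=1}^m\frac{(2Rm/\xi)^{m-1}}{(i-1)!\,(m-i)!}=\delta\,\frac{(4Rm/\xi)^{m-1}}{(m-1)!}\le\delta\,(11R/\xi)^m .$$
Use (a) inside $[-R,R]$ and the decay of $g$ outside. ∎

*Proof of the upper bounds in Theorem 5.1.* The linear bound is Corollary 3.3. For the other two, put $m=\lceil3T/c_1\rceil$. By (5.1), it suffices to find $g\in\mathcal U_\Lambda$ with $\|f-g\|_\infty\le Ce^{-c_1m}$ and to return $\hat g$.

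Let $f\in\mathcal E_\lambda$ and $g\in\mathcal E_\mu$, where $1\le\lambda\le\mu\le\Lambda$, agree at $M\ge m$ distinct points of $[0,1]$. Put $R_0=R(\lambda,M)\ge1$ and $R=R(\mu,m)$. Lemma 5.2(a) gives
$$|f-g|\le Ce^{-M/2}\quad\text{on }[-R_0,R_0]. \tag{5.3}$$
Outside this interval $|f|\le Ce^{-c_1m}$. Consequently
$$\|f-g\|_\infty\le Ce^{-c_1m}\quad\text{if }R_0\ge R\ \text{ or }\ \|g\|_\infty\le Ce^{-c_1m}. \tag{5.4}$$

*Fixed nodes.* Choose $D_0\ge1$ such that $c_1(e^{2D}/2)^\alpha\ge8D$ for all $D\ge D_0$, and put $D=D_0+\sqrt\ell$. Take $M=\lceil2^{\alpha+3}Dm/c_1\rceil$ nodes in $[0,1]$, together with the nodes
$$\xi_k(1+i/m),\qquad \xi_k:=\tfrac12R(e^{kD},m),\qquad 1\le i\le m,\quad 0\le k\le\ell/D .$$
Their number is at most $M+m(1+\ell/D)$, which has the required order. The method selects any member of $\mathcal U_\Lambda$ that fits the data.

Let $f,g$ as above agree at all these nodes. By (5.4), it is enough to show that $R_0<R$ implies $\|g\|_\infty\le Ce^{-c_1m}$. We apply Lemma 5.2(b) to $g$ in two cases.

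- If $\mu/\lambda\le e^{3D}$, take $\xi=R_0/2$. By (5.3) and the decay of $f$, we have $|g|\le Ce^{-c_1M/2^\alpha}\le Ce^{-8Dm}$ on $[\xi,2\xi]$. Moreover $11R/\xi\le22e^{3D}\le e^{7D}$.
- If $\mu/\lambda>e^{3D}$, choose $k$ with $e^{kD}\le\mu<e^{(k+1)D}$ and take $\xi=\xi_k$. Then $e^{kD}\ge e^{2D}\lambda$. At the nodes of this group, $|g|=|f|\le C\exp(-c_1(e^{2D}/2)^\alpha m)\le Ce^{-8Dm}$. Moreover $2\xi\le R$ and $11R/\xi\le22e^D\le e^{7D}$.

In both cases $\|g\|_\infty\le Ce^{-c_1m}+Ce^{-Dm}$, as required.

*Adaptive nodes.* Start with $M=\lceil2^\alpha m\rceil$ nodes in $[0,1]$. If $\mu\le2\lambda$, then $R_0\ge R$, so (5.4) applies. Denote its bound by $\delta$.

For each integer $0\le k\le\log_2\Lambda$, select a candidate $g_k$ that fits the data and lies in some $\mathcal E_\mu$ with $2^k\le\mu\le\min\{2^{k+1},\Lambda\}$, if such a function exists. At least one candidate is within $\delta$ of the unknown $f$.

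As long as two candidates differ by more than $2\delta$ at some point $x$, sample $f(x)$ and discard all candidates with $|g_k(x)-f(x)|>\delta$. Each step discards at least one candidate, but never one within $\delta$ of $f$. After at most $\log_2\Lambda$ steps, every remaining candidate is within $3\delta$ of $f$. The total number of samples is at most $M+\log_2\Lambda$, and $\log_2\Lambda\le T$ for large $T$. ∎

### 5.2 Test functions

**Lemma 5.3.** *Assume (H). There are an entire function $G$ and constants $\rho>0$, $C_1\ge2$ such that $\frac12\le|G(t)|\le2$ for complex $|t|\le2$, and such that the following holds for all large integers $n$. If $1\le\lambda\le\Lambda$, $R=\rho\lambda n^{1/\alpha}$, and $p$ is a polynomial with $|p(t)|\le e^{4n|t|}$ on $\mathbb C$, then*
$$e^{-C_1n}\,p(\cdot/R)\,G(\cdot/R)^n\in\mathcal E_\lambda .$$

*Proof.* Take a function $G_0$ from (H). After a translation, a normalization and a slight decrease of $r'$, we may assume $G_0(0)=1$. Fourier inversion gives $|G_0(x+iy)|\le Ke^{\kappa'|y|^\alpha}$ with $\kappa'<\kappa(s)$. Take the geometric mean of this bound and the bound from (F2), with a small weight on the latter. This yields
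$$|G_0(x+iy)|\le Ke^{-2\delta|x|^\alpha+\kappa''|y|^\alpha},\qquad\delta>0,\quad\kappa''<\kappa(s).$$
Put $G(t)=G_0(\rho t)$, with $\rho$ so small that $\frac12\le|G|\le2$ on $|t|\le2$.

For $F(z)=p(z/R)G(z/R)^n$ and $\zeta=z/(\lambda n^{1/\alpha})$, we have $|F(z)|\le\big(e^{4|\zeta|/\rho}|G_0(\zeta)|\big)^n$. Since $\alpha>1$, the factor $e^{4|\zeta|/\rho}$ is absorbed by the margins $r'-r$, $\delta$ and $\kappa(s)-\kappa''$. Hence, for some $K_1\ge e$ depending only on $\alpha,r,s$,
$$|F(x)|\le K_1^ne^{-r|x/\lambda|^\alpha},\qquad|F(x+iy)|\le K_1^ne^{-\delta|x/\lambda|^\alpha+\kappa(s)|y/\lambda|^\alpha}.$$
Shifting the line of integration and optimizing in $y$ gives $|\hat F(v)|\le CK_1^ne^{-s|\lambda v|^\beta}$. Take $C_1=1+\log K_1$. ∎

From now on let
$$m:=\Big\lfloor\frac{T}{3(C_1+6)}\Big\rfloor .$$
For $h$ as in (5.1),
$$\|h\|_\infty\ge\tfrac12e^{-(C_1+6)m}\quad\Longrightarrow\quad\|\hat h\|_\infty\ge\varepsilon^{2/3}/C. \tag{5.5}$$
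The right-hand side exceeds any fixed multiple of $\varepsilon$ for large $T$.

For $1\le\mu\le\Lambda$ put $R_\mu:=\rho\mu m^{1/\alpha}$. For a polynomial $Q$ of degree less than $m$, put $\|Q\|:=\max_{[1,2]}|Q|$ and
$$h_{\mu,Q}(x):=e^{-(C_1+2)m}\,t^m\,Q(t)\,G(t)^m,\qquad t=x/R_\mu .$$

**Lemma 5.4.** *There is $D_1\ge C_1+4$ such that, whenever $\|Q\|\le1$:*

*(a) $h_{\mu,Q}\in\mathcal E_\mu$;*

*(b) $\max_{[R_\mu,2R_\mu]}|h_{\mu,Q}|\ge e^{-(C_1+3)m}\|Q\|$;*

*(c) for $D\ge D_1$, we have $|h_{\mu,Q}(x)|\le Ce^{-Dm}$ if $|x|\le e^{-D}R_\mu$ or $|x|\ge e^DR_\mu$.*

*Proof.* Bernstein's bound for the growth of polynomials off an interval [2] gives $|Q(t)|\le(4|t|+7)^m$. Hence $|t^mQ(t)|\le e^{2m+2m|t|}$, and (a) follows from Lemma 5.3. Part (b) follows from $|G|\ge1/2$ on $[1,2]$.

For $|t|\le e^{-D}$ we have $|h_{\mu,Q}|\le(22e^{-D-C_1-2})^m\le e^{-Dm}$. For $|t|\ge e^D$, part (a) gives $|h_{\mu,Q}|\le c\exp(-r\rho^\alpha e^{\alpha D}m)$. This proves (c) if $D_1$ is large enough. ∎

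### 5.3 Lower bounds

*Proof of the lower bounds in Theorem 5.1.*

*Adaptive methods.* Suppose that fewer than $m$ nodes are used for the zero function. Then some $h_{1,Q}$ with $\|Q\|=1$ vanishes at all of them. Lemma 5.4, (5.5) and (Z) show that the error exceeds $\varepsilon$. Thus $N^{\rm ad}\ge m$.

*Linear methods.* Put $\mu_k=e^{2kD_1}$ for $0\le k<k_0:=1+\lfloor\ell/(2D_1)\rfloor$. Suppose that a linear method has error at most $\varepsilon$ and uses fewer than $mk_0$ nodes. Then some sum $h=\sum_kh_{\mu_k,Q_k}$ with $\max_k\|Q_k\|=1$ vanishes at all nodes. The method maps $h$ to zero and has error at most $\varepsilon$ on each summand. Hence $\|\hat h\|_\infty\le k_0\varepsilon$.

Choose $k$ with $\|Q_k\|=1$ and consider the interval $[R_{\mu_k},2R_{\mu_k}]$. Lemma 5.4(b) and (c) give
$$\|h\|_\infty\ge e^{-(C_1+3)m}-Ck_0e^{-D_1m}\ge\tfrac12e^{-(C_1+3)m}.$$
This contradicts (5.5). Thus $N^{\rm lin}\ge mk_0$, which has order $T(1+\ell)$.

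*Non-adaptive methods.* Put $D=\sqrt\ell$ and $A=4(C_1+3)$. If $D<A$, the bound $N^{\rm non}\ge m$ suffices. So let $D\ge A$, and let $N\le Dm/A$ distinct nodes $x_j$ be given. We construct a wide function $g$ and a much smaller narrow function $f$ that have the same samples.

*Step 1: a sparsely sampled range.* The sets
$$e^{-D}R_\mu<|x|\le e^DR_\mu,\qquad\mu=e^{2kD},\quad1\le k\le D/2,$$
are disjoint, and these scales satisfy $e^{2D}\le\mu\le\Lambda$. Since $\lfloor D/2\rfloor\ge D/A$, one of the sets contains at most $m$ nodes. Fix its scale $\mu$, and put $R=R_\mu$ and $t_j=x_j/R$.

*Step 2: the wide function.* Define
$$p(t):=t^m\prod_{e^{-D}<|t_j|\le e^D}\frac{t-t_j}{\max\{1,|t_j|\}}\ \prod_{|t_j|>e^D}\Big(1-\frac t{t_j}\Big)$$
and
$$g(x):=e^{-C_1m}\,p(x/R)\,G(x/R)^m .$$
The first product has at most $m$ factors, and $Ne^{-D}\le m$. Therefore
$$|p(t)|\le|t|^me^{2m|t|}\le e^{3m|t|}, \tag{5.6}$$
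and $g\in\mathcal E_\mu$ by Lemma 5.3.

On $[-\frac12,\frac12]$, the second product is at least $e^{-m}$. Each factor of the first product with $|t_j|>1$ has modulus at least $\frac12$. The remaining factors, with $t^m$, form a monic polynomial of degree at most $2m$. By Chebyshev's theorem, its maximum modulus on this interval is at least $16^{-m}$. Together with $|G|\ge\frac12$, this gives
$$\|g\|_\infty\ge e^{-(C_1+6)m}. \tag{5.7}$$

*Step 3: the narrow function.* Put $n=N+m$ and $\xi=e^{-D}R$. Then $n\le2Dm/A$, so that $(C_1+3)n\le Dm/2$ and $n/m\le e^D$. Define $\lambda$ by $\rho\lambda n^{1/\alpha}=\xi$. Then $1\le e^{-2D}\mu\le\lambda\le\mu$.

Let $q$ be the polynomial that interpolates
$$E(u):=G(e^{-D}u)^m\,G(u)^{-n}$$
at those points $x_j/\xi$ that lie in $[-1,1]$. Take $q=0$ if there are none. The function $E$ is holomorphic and bounded by $4^n$ on $|u|\le2$. By Cauchy's formula, its divided differences at these points are at most $2\cdot4^n$. Newton's formula gives
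$$|q(u)|\le2N4^n(1+|u|)^N\le e^{3n+n|u|}.$$

Now put
$$f(x):=e^{-C_1m}\,p(x/R)\,q(x/\xi)\,G(x/\xi)^n .$$
At the nodes with $|x_j|\le\xi$ we have $f=g$, by the choice of $q$. At all other nodes both functions vanish. By (5.6),
$$|p(e^{-D}u)\,q(u)|\le e^{3n-Dm}\,e^{4n|u|}.$$
Lemma 5.3 shows that $f$ is a member of $\mathcal E_\lambda$ multiplied by a positive number not exceeding $e^{(C_1+3)n-Dm}\le e^{-Dm/2}$. Thus $f\in\mathcal E_\lambda$, and
$$\|f\|_\infty\le c\,e^{-Dm/2}\le c\,e^{-(C_1+7)m}.$$

*Step 4: conclusion.* By (5.7) and (5.5), we have $\|\hat f-\hat g\|_\infty>2\varepsilon$. The method receives the same data from $f$ and $g$, so its error exceeds $\varepsilon$ for one of them. Hence $N^{\rm non}>m\sqrt\ell/A$. ∎

### 5.4 Inexact samples

**Corollary 5.5.** *Let $1/\alpha+1/\beta=1$, assume (H), and fix $K\ge1$ and $\Lambda\ge1$. Suppose that an adaptive method guarantees error $\varepsilon$ on $\mathcal U_\Lambda$ whenever each sample is perturbed by at most $\varepsilon^K$. For small $\varepsilon$, it needs at least $c_*T(1+\ell/K)$ samples, where $c_*>0$ depends only on $\alpha,r,s$.*

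*Proof.* Put $D=\max\{D_1,\,4K(C_1+6)\}$. Then the bound in Lemma 5.4(c) is at most $\varepsilon^K$ for large $T$. Consider the nodes used when all reported values are zero.

Suppose that there are fewer than $m(1+\lfloor\ell/(2D)\rfloor)$ of them. Then for some $\mu=e^{2kD}$ with $0\le k\le\ell/(2D)$, the set $e^{-D}R_\mu<|x|\le e^DR_\mu$ contains fewer than $m$ nodes. Choose $Q$ with $\|Q\|=1$ such that $h_{\mu,Q}$ vanishes at these nodes. The zero data are then admissible for both $\pm h_{\mu,Q}$. By Lemma 5.4 and (5.5), the error exceeds $\varepsilon$. ∎

## 6 Conclusion

The decay information required by the algorithm of [15] can be weakened, at a cost that we have determined. For $1/\alpha+1/\beta>1$, an unknown scale in $[1,\Lambda]$ multiplies the number of samples asymptotically by exactly $1+\log\Lambda$. For $\Lambda=1000$ this factor is about $7.9$, compared with $1000$ from the estimate for a single grid. For polynomial decay, unknown exponents cost a factor of order $\log N$. Sums of ordinary sampling polynomials attain both bounds.

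On the critical line, under (H), exact samples near the origin carry information about all scales at once. Linear methods still pay a factor of order $1+\log\Lambda$. Nonlinear methods with fixed nodes pay its square root, and adaptive methods pay a bounded factor. These two savings concern the number of samples only. We make no claim about their arithmetic cost, and Corollary 5.5 shows that they require data much more accurate than the result. We have not determined the leading constants in Theorem 5.1, nor treated the threshold case excluded by (H).
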